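\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\overline{T}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Smaller and sparse parity-check matrices\\ without small trapping sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The collective $(a,b)$-trapping redundancy of a binary $[n,k,d]$ linear code, where $a<d$, is the least number of rows in a parity-check matrix under which every nonzero error of weight at most $a$ has a syndrome of weight at least $b$. Tsunoda and Fujiwara obtained a general upper bound $U$ on this number by sampling rows at random. We strengthen their theorem in three ways. First, we give an explicit bound that is never worse for $n\geq4$, and we lower $U$ to $\max\{n-k,\,U-\log_2U+O_\varepsilon(1)\}$ whenever $2\leq b\leq(1/2-\varepsilon)U$. Second, for fixed $b$, the same saving is achieved by a matrix whose maximum row and column weights are within a constant factor of those of any given parity-check matrix, so that a low-density parity-check code keeps a low-density matrix. Third, for fixed $a$ and $b$, we determine the collective trapping redundancy of almost all codes up to an additive constant, provided that the number of errors of weight at most $a$ is $o(2^{n-k})$. In that range, our bound for all codes exceeds the optimum by at most $\log_2(n-k)+O(1)$ rows.
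\end{abstract}

\section{Introduction}\label{intro}
A binary $[n,k,d]$ linear code has many parity-check matrices, and a decoder may behave very differently depending on which one it is given. One source of this difference is the presence of light errors that violate only a few checks. A set of $u$ columns of a parity-check matrix is a $(u,v)$-\textit{trapping set} if their sum has weight $v$. Small trapping sets cause error floors in iterative decoding of low-density parity-check (LDPC) codes \cite{Richardson}. They also matter when syndrome bits are unreliable, as in quantum error correction \cite{Fujiwara,ALB}.

Trapping sets with fewer than $d$ columns can always be eliminated by using more checks. Laendner, Hehn, Milenkovic, and Huber \cite{Laendner} introduced trapping redundancy to measure how many are needed. Tsunoda and Fujiwara \cite{TF} then bounded the number of rows needed to exclude all $(u,v)$-trapping sets with $u\leq a$ and $v<b$, for every $a<d$. A second general bound comes from encoding the syndrome with another code \cite{ALB}, such as a BCH code \cite{GNB}. To our knowledge, these are the best general bounds available.

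Two questions are left open by \cite{TF}. The first is how many redundant rows are really needed when the bound exceeds the trivial value $n-k$. The second, raised in the concluding section of that paper, is whether the matrix can be sparse. Random dual codewords are typically dense, so the argument of \cite{TF} does not produce an LDPC matrix even for an LDPC code.

This paper addresses both questions by constructing the inverse of the matrix of row operations, rather than the rows themselves. For all codes, and for $b$ up to any fixed fraction below one half of the number $m$ of rows, we relax the condition behind the bound of \cite{TF} by a factor of order $m$ (Theorem \ref{th:all}). For fixed $b$, we obtain this gain with sparse row operations (Theorem \ref{th:sparse}). For fixed $a$ and $b$, when errors of weight at most $a$ are far fewer than syndromes, we show that almost all codes allow a second factor of order $m$, and we prove a lower bound that determines their trapping redundancy up to an additive constant (Theorem \ref{th:random}).

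For fixed $b$, the number of redundant rows is $O(\log(n-k))$, so these factors affect its leading term. We do not determine the worst case over all codes, where a gap of at most $\log_2(n-k)+O(1)$ rows remains in the range just described. Our sparsity constants are also too large for direct practical use.

Section \ref{pre} fixes notation and recalls the earlier bounds. Section \ref{main} contains the new bounds and their proofs, and Section \ref{conclusion} discusses what remains open.

\section{Preliminaries}\label{pre}
Throughout, $\C$ is a binary $[n,k,d]$ linear code, $1\leq a\leq d-1$, and $b\geq2$. Logarithms are to base $2$, and $x^+=\max\{x,0\}$. We write
\[
r=n-k,\qquad V(m,j)=\sum_{i=0}^{j}\binom mi,\qquad N=V(n,a)-1,\qquad s=r-\log N,\qquad t=\left\lfloor\frac{b-1}2\right\rfloor.
\]
Thus $s$ measures how far the number of errors under consideration falls below the number of syndromes. We often use the elementary inequalities
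\begin{equation}\label{eq:vol}
V(m-1,j)\leq m^j,\qquad V(m,j)-1\leq m^j,\qquad mV(m-1,j-1)\leq j\,(V(m,j)-1).
\end{equation}

For a matrix $H$, let $S(H)$ be the set of sums of at least one and at most $a$ of its columns. We call $H$ $(a,b)$-\textit{free} if every vector in $S(H)$ has weight at least $b$. The \textit{collective $(a,b)$-trapping redundancy} $\T_{a,b}(\C)$ is the least number of rows of an $(a,b)$-free parity-check matrix for $\C$. It is at least $r$. The following is the bound that we improve.

\begin{theorem}[Tsunoda and Fujiwara \cite{TF}]\label{th:TF}
Let $g(j)=N2^{-j}\sum_{i=0}^{b}i\binom j{b-i}$, and let $\eta(j)$ be the expectation of $r-\operatorname{rank}(M)$ for a uniformly random binary $j\times r$ matrix $M$. Then
\[
\T_{a,b}(\C)\leq U,\qquad\text{where } U=\min_{j\in\mathbb N}\{j+\lfloor g(j)+\eta(j)\rfloor\}.
\]
\end{theorem}

Fix an $r\times n$ parity-check matrix $H_0$ for $\C$. The parity-check matrices with $m$ rows are exactly the products $GH_0$ in which $G$ is $m\times r$ and of rank $r$. Zero rows are allowed, so every $m\geq r$ occurs. For any such matrix $H$, the set $S(H)$ does not contain $0$ because $a<d$. Its size does not depend on $H$, and we denote it by $N_a(\C)$. Clearly $N_a(\C)\leq N$.

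Letting the columns of $G$ generate a shortened BCH code, as in \cite{GNB}, gives the first inequality below. The second is the usual extension argument, which appends the sum of all rows.

\begin{proposition}\label{prop:BCH}
For $t\geq1$, we have $\T_{a,2t+1}(\C)\leq r+t\log r+O_t(1)$ and $\T_{a,2t+2}(\C)\leq\T_{a,2t+1}(\C)+1$.
\end{proposition}

Let $Z=\{z\in\F^m:1\leq\wt(z)\leq b-1\}$. We say that an invertible $m\times m$ matrix $Q$ \textit{avoids} $S\subseteq\F^m$ if $Qz\notin S$ for all $z\in Z$. Since $S(Q^{-1}H)=Q^{-1}S(H)$, we have the following.

\begin{proposition}\label{prop:avoid}
If $H$ is an $m\times n$ parity-check matrix for $\C$ and $Q$ avoids $S(H)$, then $Q^{-1}H$ is an $(a,b)$-free parity-check matrix for $\C$.
\end{proposition}

We use three standard inequalities.
\begin{itemize}
\item \textit{Hoeffding} \cite{Hoeffding}. If $X$ is a sum of $j$ variables in $[0,1]$ that are independent, or are sampled without replacement from a finite list, then each of $\Pr(X\geq\E X+\gamma)$ and $\Pr(X\leq\E X-\gamma)$ is at most $e^{-2\gamma^2/j}$ for $\gamma>0$.
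\item \textit{McDiarmid} \cite{McDiarmid}. If $X$ is a function of $j$ independent variables and changing one of them changes $X$ by at most $\beta$, then $\Pr(X\leq\E X-\gamma)\leq e^{-2\gamma^2/(j\beta^2)}$ for $\gamma>0$.
\item \textit{Bonami} \cite[Theorem 9.21]{ODonnell}. If $f(\xi)=\sum_{\wt(z)\leq w}c_z(-1)^{\xi\cdot z}$ has real coefficients and $\xi\in\F^m$ is uniform, then $\E|f|^p\leq((p-1)^w\,\E f^2)^{p/2}$ for $p\geq2$.
\end{itemize}

\section{Bounds by greedy and random bases}\label{main}

\subsection{Arbitrary codes}
We begin with the bound that applies to every code.

\begin{theorem}\label{th:all}
For each $0<\varepsilon<1/2$ there is $c_\varepsilon>0$ with the following property. Let $\C$ be an $[n,k,d]$ linear code, $1\leq a\leq d-1$, $b\geq2$, and $m\geq n-k$. Then $\T_{a,b}(\C)\leq m$ if either
\begin{enumerate}
\item[(i)] $N_a(\C)\,V(m-1,b-2)<2^{m-1}$, or
\item[(ii)] $b\leq(1/2-\varepsilon)m$ and $N_a(\C)\,V(m,b-1)\leq c_\varepsilon m2^m$.
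\end{enumerate}
\end{theorem}

Part (i) adapts Varshamov's greedy argument \cite{Varshamov}. Part (ii) borrows the idea by which Yuan and Zhu \cite{YZ} and Saglam \cite{Saglam} improved the Gilbert--Varshamov bound: linearly many bad vectors can be handled by one linear functional if they are independent. They pass to the kernel of the functional. As our code is prescribed, we use the functional to make an invertible rank-one correction instead. We need two lemmas.

\begin{lemma}\label{lem:greedy}
Let $S\subseteq\F^m$. Suppose that $A\not\subseteq S+F$ whenever $A$ is the complement of a linear hyperplane and $F$ is the set of sums of at most $b-2$ members of a list of at most $m-1$ vectors, the empty sum included. Then some invertible matrix avoids $S$.
\end{lemma}
\begin{IEEEproof}
Choose the columns in order. Let $F$ be formed from the columns already chosen, and let $A$ be the complement of a hyperplane containing them. Take the next column from $A\setminus(S+F)$. It is independent of its predecessors, and its sum with at most $b-2$ of them is never in $S$.
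\end{IEEEproof}

Estimates of the next kind appear in \cite{YZ} for $w$ proportional to $m$, and in \cite{Saglam}, also by Fourier moments, for $w\gg\log m$. We need one that holds down to constant $w$.

\begin{lemma}\label{lem:walk}
Let $w=b-1$ satisfy $4\leq w\leq(1/2-\varepsilon)m$, where $m$ is sufficiently large in terms of $\varepsilon$, and put $\delta=\varepsilon^2/256$. For independent uniform $z_1,z_2,\ldots\in Z$, let $\pi_j=\max_x\Pr(z_1+\dots+z_j\in x+Z)$. Then $\pi_j\leq(16j/m)^j+e^{-\delta m}$ for all $j\geq2$.
\end{lemma}
\begin{IEEEproof}
Put $L=|Z|\geq\binom mw\geq(m/w)^w$. Conditioning on the last summand shows that $\pi_j$ is nonincreasing in $j$.

Suppose that $w\leq m/32$. The function $f(\xi)=L^{-1}\sum_{z\in Z}(-1)^{\xi\cdot z}$ has $\E f^2=1/L$. By Fourier inversion, Bonami's inequality, and $j\leq2^{j-1}$,
\[
\pi_j=L\max_x\Pr(z_1+\dots+z_{j+1}=x)\leq L\,\E|f|^{j+1}\leq j^w\left(\frac{j^w}{L}\right)^{(j-1)/2}\leq\theta^{w(j-1)/2},\qquad\theta=\frac{4jw}m.
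\]
Let $J=\lfloor m/(16w)\rfloor\geq2$. For $2\leq j\leq J$ we have $\theta\leq1/4$, and hence $\pi_j\leq\theta^{wj/4}$. Moreover, $\theta^{w/4}\leq\theta\,4^{1-w/4}\leq16j/m$, since $w\leq2^{w/2}$. For $j>J$ we have $\pi_j\leq\pi_J\leq2^{-wJ/2}\leq2^{-m/64}\leq e^{-\delta m}$.

Suppose that $w>m/32$, and put $p=w/m$. Since $w$ is a mode of the binomial distribution with parameters $m$ and $p$, we have $\binom mwp^w(1-p)^{m-w}\geq1/(m+1)$. Thus $1/L\leq(m+1)p^{\wt(z)}(1-p)^{m-\wt(z)}$ for all $z\in Z$. At the cost of a factor $(m+1)^2$, we may therefore give $z_1$ and $z_2$ independent entries of mean $p$. The entries of $x+z_1+z_2$ are then independent with means at least $2p(1-p)\geq p+\varepsilon/16$. Hoeffding's inequality gives $\pi_j\leq\pi_2\leq(m+1)^2e^{-2\delta m}\leq e^{-\delta m}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:all}]
Take any $m\times n$ parity-check matrix $H$ and put $S=S(H)$. By Proposition \ref{prop:avoid}, it suffices to find a matrix that avoids $S$. Under (i), the sets in Lemma \ref{lem:greedy} satisfy $|S+F|<2^{m-1}=|A|$, so the lemma provides one.

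Assume (ii) and write $c=c_\varepsilon$. If $b\leq b_0$ and $c<1/(2b_0)$, then (ii) implies (i) by (\ref{eq:vol}). We may therefore assume that $b$, and hence $m$, exceeds a large constant $b_0$ depending only on $\varepsilon$. Put $\mu=|S|2^{-m}$ and $L=|Z|$, so that $\mu L\leq cm$ and $L\geq m^2/2$.

Let $\one$ be the all-one vector and $Z^*=Z\cup(Z+\one)$. This union is disjoint and contains neither $0$ nor $\one$. Choose an invertible $Q$ uniformly at random and let $B=\{z\in Z^*:Qz\in S\}$. Any $j$ linearly independent vectors of $Z^*$ all lie in $B$ with probability at most
\[
\frac{|S|^j}{\prod_{i=0}^{j-1}(2^m-2^i)}\leq4\mu^j.
\]

Suppose that $B\cup\{\one\}$ is linearly dependent, and take a minimal nonempty subset of $B$ whose sum lies in $\{0,\one\}$. It has at least two elements. If it has exactly two, it is an independent pair $\{z,z+\one\}$ with $z\in Z$. Such a pair lies in $B$ with total probability at most $4L\mu^2\leq8c^2$. Otherwise, deleting one element leaves $j\geq2$ linearly independent vectors whose sum is in $Z^*$. At most $2\pi_j(2L)^j/j!$ subsets of $Z^*$ of size $j$ have their sum in $Z^*$. By Lemma \ref{lem:walk} and $j!\geq(j/e)^j$, the probability of dependence is at most
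\[
8c^2+8\sum_{j\geq2}\frac{(2cm)^j}{j!}\pi_j\leq8c^2+8\sum_{j\geq2}(32ec)^j+8e^{(2c-\delta)m}.
\]
This is less than $1$ if $b_0$ is large and $c\leq\delta/4$ is small.

Fix $Q$ for which $B\cup\{\one\}$ is independent. There is a linear functional $\psi$ that equals $1$ on $B\cap Z$ and vanishes on $B\setminus Z$ and at $\one$. The linear map $\tau(z)=z+\psi(z)\one$ is its own inverse. Let $z\in Z$. If $\psi(z)=0$, then $\tau(z)=z\notin B$. If $\psi(z)=1$, then $\tau(z)=z+\one$ lies outside $Z$ and has $\psi(\tau(z))=1$, so again $\tau(z)\notin B$. Since $\tau(z)\in Z^*$ in both cases, $Q\tau$ avoids $S$.
\end{IEEEproof}

We now compare the result with Theorem \ref{th:TF}.

\begin{corollary}\label{cor:compare}
Let $U$ be the bound in Theorem \ref{th:TF}. If $n\geq4$, then $m=U$ satisfies condition (i) of Theorem \ref{th:all}. If $b\leq(1/2-\varepsilon)U$, then
\[
\T_{a,b}(\C)\leq\max\{r,\ U-\log U+O_\varepsilon(1)\}.
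\]
\end{corollary}
\begin{IEEEproof}
Let $X_i$ count the heads in $i$ fair coin tosses, and put $p_i=\Pr(X_i\leq b-1)$. Since $g(i)=N\,\E(b-X_i)^+$, we have $g(i)-g(i+1)=Np_i/2$. By the definition of $U$, some $j\leq U$ therefore satisfies
\begin{equation}\label{eq:g}
g(j)=\frac N2\sum_{i\geq j}p_i<U+1-j.
\end{equation}
As $p_i$ is nonincreasing, it follows that $Np_U<2$, that is,
\begin{equation}\label{eq:U}
NV(U,b-1)<2^{U+1}.
\end{equation}

Suppose that $n\geq4$, so that $N\geq4$. For $i\leq2b-1$ we have $p_i\geq1/2$. Hence $U\geq2b$, and $g(i)-g(i+1)\geq1$ for these $i$, so we may take $2b\leq j\leq U$ in (\ref{eq:g}). For $i\geq2b$ the differences $p_i-p_{i+1}=2^{-i-1}\binom i{b-1}$ are nonincreasing. Thus $p_i+p_{2U+1-i}\geq p_U+p_{U+1}\geq2p_{U+1}$ for $j\leq i\leq U$, and (\ref{eq:g}) gives $Np_{U+1}<1$. Finally,
\[
p_{U+1}=\Pr(X_{U-1}\leq b-2)+\tfrac14\bigl(\Pr(X_{U-1}=b-1)-\Pr(X_{U-1}=b-2)\bigr)\geq2^{1-U}V(U-1,b-2),
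\]
which proves the first claim.

For the second we may assume that $U$ is large. Put $c=c_{\varepsilon/2}$ and $m=\max\{r,\lceil U-\log U+\log(4/c)\rceil\}$. Then $U/2\leq m\leq U$ and $b\leq(1/2-\varepsilon/2)m$. By (\ref{eq:U}), $NV(m,b-1)<2^{U+1}\leq cU2^{m-1}\leq cm2^m$, so condition (ii) holds.
\end{IEEEproof}

\begin{corollary}\label{cor:fixed}
For fixed $b\geq3$, every linear code with $d>a$ satisfies
\[
\T_{a,b}(\C)\leq r+\min\{t\log r,\ ((2t-1)\log r-s)^+\}+O_b(1).
\]
\end{corollary}
\begin{IEEEproof}
By Proposition \ref{prop:BCH}, we may assume that $b=2t+1$, that $r$ is large, and that the second term $x$ in the minimum is the smaller. Then $m=r+\lceil x\rceil+2t+1\leq2r$, and $NV(m-1,2t-1)\leq2^{r-s}(2r)^{2t-1}<2^{m-1}$.
\end{IEEEproof}

The improvement is already visible at short lengths. For the $[511,484,7]$ BCH code with $a=2$ and $b=4$, we have $N=130816$, and Theorem \ref{th:TF} gives $30$. Since $NV(26,2)=130816\cdot352<2^{26}$, Theorem \ref{th:all} gives the exact value $27$.

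\subsection{Sparse parity-check matrices}
Call a matrix $K$-\textit{sparse} if each row and each column has at most $K$ ones. The product of a $K$-sparse matrix and a $K'$-sparse matrix is $KK'$-sparse. For fixed $b$, the hypothesis of the next theorem differs from condition (i) of Theorem \ref{th:all} only by a constant factor.

\begin{theorem}\label{th:sparse}
For each $b\geq2$ there is a constant $K_b$ with the following property. Let $H$ be an $m\times n$ parity-check matrix for an $[n,k,d]$ linear code $\C$, and let $1\leq a\leq d-1$. If
\[
40b^2m^{b-2}N_a(\C)\leq2^m,
\]
then there is an invertible $K_b$-sparse matrix $G$ such that $GH$ is $(a,b)$-free.
\end{theorem}

The proof requires a matrix that looks uniformly random on any few columns although its inverse is sparse. Its first ingredient is a chain of randomly interleaved accumulators, as studied by Pfister and Siegel \cite{PS}.

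\begin{lemma}\label{lem:mix}
For each positive integer $q$ there is $K$ such that, for all large $m$, there is a random invertible $m\times m$ matrix $P$ for which $P^{-1}$ is always $K$-sparse and any $q$ given columns of $P$ are within total variation distance $m^{-q}$ of independent uniform vectors.
\end{lemma}
\begin{IEEEproof}
Implied constants depend only on $q$. We call a probability \textit{negligible} if it is $\exp(-m^{\Omega(1)})$, and a vector $x\in\F^m$ \textit{balanced} if $|\wt(x)-m/2|\leq m^{0.6}$.

\textit{Step 1: balancing.} Define $A$ by $(Ax)_i=x_1+\dots+x_i$. Its inverse is $2$-sparse. Let $x$ be uniform among the vectors of weight $w\geq1$, and put $i=\lceil w/2\rceil$. After a possibly empty initial run of zeros, $Ax$ consists of $i$ runs of ones alternating with $w-i$ runs of zeros. Counting their lengths gives the known formula \cite{DJM}
\begin{equation}\label{eq:acc}
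\Pr(\wt(Ax)=h)=\frac{\binom{h-1}{i-1}\binom{m-h}{w-i}}{\binom mw}=\frac ih\Pr(Y=i)\qquad(h\geq i),
\end{equation}
where $Y$ counts the marked items in $w$ draws without replacement from $m$ items of which $h$ are marked. Weights $h<i$ do not occur.

We have $\Pr(Y=i)\leq\binom wi(h/m)^i\leq(4h/m)^i$. For $h\leq m/8$, the probability (\ref{eq:acc}) is therefore at most $(4i/m)2^{1-i}\leq4/m$. Hence, for every $w\geq1$,
\[
\Pr(\wt(Ax)<m^{0.9})\leq4m^{-0.1}.
\]
If $w\geq m^{0.9}$ and $|h-m/2|>m^{0.6}$, then $|i-\E Y|\geq wm^{-0.4}/2$, and Hoeffding's inequality bounds (\ref{eq:acc}) by $\exp(-m^{0.1}/2)$. So for $w\geq m^{0.9}$, the vector $Ax$ is balanced except with negligible probability.

Let $\ell=10(q+1)$ and $P_1=(A\Pi_{\ell+1})\cdots(A\Pi_1)$, where the $\Pi_j$ are independent uniform permutation matrices. For a fixed nonzero input, the first $\ell$ outputs all have weight below $m^{0.9}$ with probability at most $(4m^{-0.1})^\ell=O(m^{-q-1})$. Once an output reaches that weight, all later outputs are balanced except with negligible probability. Let $X$ be the $m\times q$ matrix formed by the given columns of $P_1$. With probability $1-O(m^{-q-1})$, the vector $X\xi$ is balanced for every nonzero $\xi\in\F^q$. Condition on such an $X$.

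\textit{Step 2: smoothing.} The \textit{bias} of a random vector $u\in\F^q$ is $\max_{\xi\neq0}|\E(-1)^{\xi\cdot u}|$, and the bias of a list is that of a uniformly chosen member. The rows of $X$ have bias at most $2m^{-0.4}$. Permute them uniformly at random, and divide the positions into four fixed blocks $B_1,\dots,B_4$ of sizes $\lfloor m/4\rfloor$ or $\lceil m/4\rceil$. By Hoeffding's inequality, the rows in $B_3\cup B_4$ have bias at most $m^{-1/3}$ except with negligible probability.

Put $D=4(q+2)$. Given a target block and a source consisting of two other blocks, consider the following operation. Choose $D$ independent uniform injections from the target to the source, and add to each target row the $D$ source rows assigned to it. This operation is $(D+1)$-sparse and is its own inverse.

Fix the matrix before the operation, and suppose that its source rows have bias at most $m^{-1/3}$. Expose the injections one target position at a time. At each step, the positions not yet used by a given injection form a uniform subset of the source of size at least $m/5$. By Hoeffding's inequality, the rows in all these subsets have bias at most $m^{-1/4}$ except with negligible probability. When this holds at the current step, the added vector is, conditionally on the past, a sum of $D$ independent vectors of bias at most $m^{-1/4}$. Its bias is at most $m^{-D/4}$, so by Fourier inversion the new row is within distance $2^qm^{-q-2}$ of uniform. Summing over the steps, the new target block is within distance $O(m^{-q-1})$ of uniform.

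Apply the operation to $B_1$ and then to $B_2$, with source $B_3\cup B_4$. The rows in $B_1\cup B_2$ are now within distance $O(m^{-q-1})$ of uniform, so they have bias at most $m^{-1/3}$ with probability $1-O(m^{-q-1})$. Apply the operation to $B_3$ and then to $B_4$, with source $B_1\cup B_2$. The resulting $m\times q$ matrix is within distance $O(m^{-q-1})$ of uniform.

Let $P$ be $P_1$ followed by the permutation and the four operations. Its distribution does not depend on the given columns, and its inverse is $2^{\ell+1}(D+1)^4$-sparse.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:sparse}]
Put $S=S(H)$, $c=1/(40b^2)$, $\mu=cm^{2-b}$, and $\sigma=|S|2^{-m}\leq\mu$. By Lemma \ref{lem:greedy}, some matrix avoids $S$. Its inverse is trivially $m$-sparse, so we may assume that $m$ is large in terms of $b$. Implied constants depend only on $b$. Let
\[
W=b(2b+1),\qquad\kappa=2W,\qquad q=W+2b\kappa,
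\]
and take $P$ and $K$ from Lemma \ref{lem:mix}. We first fix a suitable outcome of $P$ and then repair it.

For $z\in\F^m$ of weight at most $W$, let $\Phi(z)$ be the fraction of vectors $y$ of weight $2b$ for which $P(z+y)\in S$. If $y_1,\dots,y_\kappa$ are independent and uniform of weight $2b$, then
\[
\E(\Phi(z)-\sigma)^\kappa=\E_{y_1,\dots,y_\kappa}\E_P\prod_{i=1}^\kappa\bigl(1_S(P(z+y_i))-\sigma\bigr).
\]
For fixed $y_1,\dots,y_\kappa$, the product has absolute value at most $1$ and involves at most $q$ columns of $P$. Replacing these by independent uniform columns changes its expectation by at most $2m^{-q}$. After this replacement, the expectation is zero if the support of some $y_i$ contains a position outside the supports of $z$ and of all other $y_j$. If there is no such position, the $y_i$ together use at most $b\kappa$ positions outside the support of $z$. Only $O(m^{b\kappa})$ of the $\binom m{2b}^\kappa$ tuples do so. Hence $\E(\Phi(z)-\sigma)^\kappa=O(m^{-b\kappa})$. Since $\kappa$ is even, Markov's inequality gives
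\[
\Pr(\Phi(z)>2\mu)=O(\mu^{-\kappa}m^{-b\kappa})=O(m^{-2\kappa}).
\]
There are $O(m^W)$ choices of $z$, so with probability $1-o(1)$,
\begin{equation}\label{eq:sample}
\Phi(z)\leq2\mu\quad\text{whenever }\wt(z)\leq W.
\end{equation}
Call $z\in Z$ \textit{bad} if $Pz\in S$. The expected number of bad vectors is at most $m^{b-1}(\sigma+m^{-q})\leq2cm$. We can therefore fix $P$ so that (\ref{eq:sample}) holds and at most $4cm$ vectors are bad. Choose a set $I$ of at most $4cm$ positions that meets the support of every bad vector.

We define vectors $u_1,\dots,u_m$ such that $P$ maps no nonempty sum of at most $b-1$ of them into $S$. For $i\notin I$, let $u_i$ be the unit vector $\mathbf e_i$. The requirement holds among these vectors by the choice of $I$. Now take the positions $i\in I$ in turn, and set $u_i=\mathbf e_i+y_i$, where $y_i$ has weight $2b$ and satisfies two conditions:
\begin{enumerate}
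\item its support is disjoint from $I$ and from the supports of the earlier $y_j$;
\item $P(\mathbf e_i+z'+y_i)\notin S$ for each sum $z'$ of at most $b-2$ vectors $u_j$ already defined.
\end{enumerate}
The first condition excludes a fraction at most $2b(2b+1)|I|/m\leq1/2$ of the candidates. In the second, there are at most $m^{b-2}$ sums $z'$, and $\wt(\mathbf e_i+z')\leq W$ for each. By (\ref{eq:sample}), it excludes a fraction at most $2\mu m^{b-2}=2c<1/2$. So $y_i$ exists.

Let $R$ have columns $u_1,\dots,u_m$. By the first condition, $R$ is $(2b+1)$-sparse and $Ry_i=y_i$ for all $i\in I$, so $R^{-1}=R$. By construction, $PR$ avoids $S$. Proposition \ref{prop:avoid} shows that the $(2b+1)K$-sparse matrix $G=RP^{-1}$ has the required property.
\end{IEEEproof}

\begin{corollary}\label{cor:LDPC}
Fix $b\geq2$. Suppose that $\C$ has a $K$-sparse parity-check matrix and $1\leq a\leq d-1$. Then $\C$ has an $(a,b)$-free $K_bK$-sparse parity-check matrix with at most $\max\{r,\,U-\log U+O_b(1)\}$ rows. If $s\geq(b-2)\log r+\log(40b^2)$, then exactly $r$ rows suffice.
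\end{corollary}
\begin{IEEEproof}
Deleting dependent rows and appending zero rows gives a $K$-sparse parity-check matrix with any number $m\geq r$ of rows. The second claim is Theorem \ref{th:sparse} with $m=r$. For the first, (\ref{eq:U}) gives $N=O_b(2^UU^{1-b})$. Let $m=\max\{r,\lceil U-\log U\rceil+C\}$ for a positive integer $C$. Then $m\leq(C+1)U$, so $Nm^{b-2}2^{-m}=O_b((C+1)^{b-2}2^{-C})$. Theorem \ref{th:sparse} applies once $C$ is large in terms of $b$.
\end{IEEEproof}

The constant $K_b$ does not depend on $a$, which may grow linearly with $n$. Some dependence on $b$ is necessary, because every column of an $(a,b)$-free matrix has weight at least $b$.

\subsection{Almost all codes}
Our last theorem improves Corollary \ref{cor:fixed} for typical codes and gives a matching lower bound. An event holds \textit{with high probability} if its probability tends to $1$.

\begin{theorem}\label{th:random}
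Fix $a\geq1$ and $b\geq3$. There is a constant $C$ such that the following holds along any sequence of parameters $n>r$ with $s\to\infty$. With high probability, a uniformly random linear code $\C$ of length $n$ and dimension $n-r$ has $d>a$ and
\[
\Bigl|\,\T_{a,b}(\C)-r-\min\{t\log r,\ ((2t-2)\log r-s)^+\}\Bigr|\leq C.
\]
Moreover, with high probability, $\T_{a,b}(\C)=r$ if $s\geq(b-3)\log r+C$, and $\T_{a,b}(\C)>r$ if $s\leq(b-3)\log r-C$.
\end{theorem}

In the next two lemmas, $a$ is fixed, $r\to\infty$, $N\leq2^r$, and $r\leq m\leq2r$. The $r\times n$ matrix $H_0$ has independent uniform columns, and $S=S(H_0)$. We regard $\F^r$ as a subspace of $\F^m$ by appending zeros.

\begin{lemma}\label{lem:upper}
Fix $b\geq2$. Suppose that $n\geq2^{r/(2a)}$ and that $\lambda=NV(m-1,b-2)2^{1-m}$ is at most $\frac18\log n$. Then, with high probability, some invertible $m\times m$ matrix avoids $S$.
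\end{lemma}
\begin{IEEEproof}
Fix $F$ and $A$ as in Lemma \ref{lem:greedy}, and let $Y=|A\setminus(S+F)|/|A|$. For $v\in A$, put $f_v=|(v+F)\cap\F^r|$. Since $\sum_{v\in A}f_v\leq|F|2^r$, the average of $f_vN2^{-r}$ over $A$ is at most $\lambda$.

Expose the columns of $H_0$ in order. Column $i$ creates $V(i-1,a-1)$ new sums, each uniform in $\F^r$ given the earlier columns. The conditional probability that one of them lies in $v+F$ is at most $p_i=f_vV(i-1,a-1)2^{-r}$. We have $\sum_ip_i=f_vN2^{-r}$, and $p_i\leq a|F|/n\leq1/2$ by (\ref{eq:vol}). As $1-p\geq4^{-p}$ on $[0,1/2]$,
\[
\Pr(v\notin S+F)\geq\prod_i(1-p_i)\geq4^{-f_vN2^{-r}}.
\]
By convexity, $\E Y\geq4^{-\lambda}\geq n^{-1/4}$.

Changing one column changes $Y$ by at most $|F|V(n-1,a-1)2^{1-m}\leq a\lambda/n$. McDiarmid's inequality gives $\Pr(Y=0)\leq\exp(-\sqrt n/(a\log n)^2)$. There are at most $2^{m^2}$ pairs $(F,A)$, while $n$ is exponential in $m$. With high probability, $Y>0$ for all of them, and Lemma \ref{lem:greedy} applies.
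\end{IEEEproof}

\begin{lemma}\label{lem:lower}
There is a constant $C_a$ such that, if $n\geq r^3$, the following holds with high probability for any given $b=b(r)$. For every $m\times r$ matrix $G$ of rank $r$ whose column space has at least $C_ar^22^s$ nonzero vectors of weight less than $b$, the matrix $GH_0$ is not $(a,b)$-free.
\end{lemma}
\begin{IEEEproof}
Fix $G$, and fix a set $\Delta$ of exactly $\lceil C_ar^22^s\rceil$ vectors $y\in\F^r$ with $\wt(Gy)<b$. We bound the probability that $S\cap\Delta=\emptyset$.

Let $n_1=\lfloor n/2\rfloor$. Let $X$ be the set of vectors obtained by adding an element of $\Delta$ to a sum of exactly $a-1$ of the first $n_1$ columns. There are $M=|\Delta|\binom{n_1}{a-1}$ such expressions. Since $N=\Theta_a(n^a)$,
\[
M2^{-r}=\Theta_a(C_ar^2/n)=o(1).
\]
Two different expressions coincide with probability at most $2^{-r}$, so $\E|X|\geq M-M^22^{-r}\geq3M/4$. Changing one column changes $|X|$ by at most $aM/n_1$. By McDiarmid's inequality, $\Pr(|X|<M/2)\leq\exp(-n_1/(8a^2))$.

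If $S\cap\Delta=\emptyset$, none of the last $n-n_1$ columns lies in $X$. Given $|X|\geq M/2$, this has probability at most $\exp(-nM2^{-r-2})$, which is at most $e^{-2r^2}$ when $C_a$ is large. A union bound over the at most $2^{2r^2}$ matrices $G$ completes the proof.
\end{IEEEproof}

To apply Lemma \ref{lem:lower}, we need a standard type of consequence of the MacWilliams identities \cite{MS}.

\begin{lemma}\label{lem:words}
Every $r$-dimensional subspace of $\F^m$ has at least $2^{r-m}\binom m{2t}-O_t(m^t)$ vectors of weight $2t$.
\end{lemma}
\begin{IEEEproof}
By orthogonality of characters, the number in question is the average of $\mathcal K(\xi)=\sum_{\wt(z)=2t}(-1)^{\xi\cdot z}$ over the $2^{m-r}$ vectors $\xi$ in the dual subspace. Since $\mathcal K(0)=\binom m{2t}$, it suffices to show that $\mathcal K(\xi)\geq-O_t(m^t)$ for all $\xi$. Now $\mathcal K(\xi)$ is the elementary symmetric polynomial of degree $2t$ in the signs $(-1)^{\xi_i}$. Their even power sums equal $m$, and their odd power sums have a common value $y\sqrt m$. By Newton's identities, $(2t)!\,\mathcal K(\xi)$ equals $y^{2t}m^t$ plus a linear combination, with coefficients depending only on $t$, of terms $(y\sqrt m)^im^j$ with $i<2t$ and $i+2j\leq2t$. Hence
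\[
(2t)!\,\mathcal K(\xi)\geq m^t\bigl(y^{2t}-O_t((1+|y|)^{2t-1})\bigr)\geq-O_t(m^t).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:random}]
A given nonzero vector belongs to $\C$ with probability at most $2^{-r}$, so $\Pr(d\leq a)\leq2^{-s}\to0$. Also $r\geq s\to\infty$. If $s\geq b\log r$ and $d>a$, then condition (i) of Theorem \ref{th:all} gives $\T_{a,b}(\C)=r$, which agrees with all the claims. We may thus assume that $s<b\log r$. Since $N\leq n^a$, we then have $n\geq2^{r/(2a)}\geq r^3$ for large $r$. A uniform $r\times n$ matrix $H_0$ has rank $r$ with probability at least $1-2^{r-n}$, and conditionally on this its kernel is a uniformly random code. We may therefore work with $H_0$. Let $C'$ be a large constant depending on $a$ and $b$.

\textit{Upper bounds.} Apply Lemma \ref{lem:upper} with $2t+1$ in place of $b$ and $m=r+\lceil((2t-2)\log r-s)^++C'\rceil$. Its hypothesis holds because
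\[
\lambda\leq2^{1+r-s-m}(2r)^{2t-1}\leq2^{2t-C'}r\leq\frac r{16a}\leq\frac18\log n.
\]
Together with Propositions \ref{prop:BCH} and \ref{prop:avoid}, this gives the upper bound in the displayed formula. If $s\geq(b-3)\log r+C'$, apply the lemma with $b$ itself and $m=r$. Then $\lambda\leq2^{1-s}r^{b-2}\leq2^{1-C'}r$, and so $\T_{a,b}(\C)=r$ with high probability.

\textit{Lower bounds.} Put $x=\lfloor\min\{t\log r,(2t-2)\log r-s\}-C'\rfloor$. If $x<0$, the trivial bound $\T_{a,b}(\C)\geq r$ suffices. Otherwise let $m=r+x\leq2r$. By Lemma \ref{lem:words}, the column space of every $m\times r$ matrix $G$ of rank $r$ has at least
\[
2^{-x}\binom r{2t}-O_t(r^t)\geq2^{-x-1}\binom r{2t}\geq C_ar^22^s
\]
vectors of weight $2t<b$. The first inequality uses $x\leq t\log r-C'$, and the second uses $x\leq(2t-2)\log r-s-C'$. By Lemma \ref{lem:lower}, with high probability no parity-check matrix with $m$ rows is $(a,b)$-free. Thus $\T_{a,b}(\C)>r+x$.

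Finally, for $m=r$ the column space is all of $\F^r$. It has $\binom r{b-1}\geq C_ar^22^s$ vectors of weight $b-1$ if $s\leq(b-3)\log r-C'$, and Lemma \ref{lem:lower} then gives $\T_{a,b}(\C)>r$.
\end{IEEEproof}

Table \ref{tab} collects the bounds for fixed $b$. The first entry follows from (\ref{eq:U}) and from substituting the corresponding $j$ in Theorem \ref{th:TF}.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\caption{Number of redundant rows, up to an additive constant, for fixed $b\geq3$ and $s\geq0$}
\label{tab}
\centering
\begin{tabular}{lll}
\hline\hline
Result & Redundant rows & Scope\\
\hline
Theorem \ref{th:TF} \cite{TF} & $((b-1)\log r-s)^+$ & upper bound, all codes\\
BCH encoding \cite{GNB} & $t\log r$ & upper bound, all codes\\
Theorem \ref{th:sparse} & $((b-2)\log r-s)^+$ & upper bound, all codes, sparsity preserved\\
Corollary \ref{cor:fixed} & $\min\{t\log r,((2t-1)\log r-s)^+\}$ & upper bound, all codes\\
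Theorem \ref{th:random} & $\min\{t\log r,((2t-2)\log r-s)^+\}$ & true value, almost all codes, $a$ fixed, $s\to\infty$\\
\hline\hline
\end{tabular}
\end{table}

Lemma \ref{lem:lower} also limits further improvement when $b$ grows. Let $4\leq b\leq(1/2-\varepsilon)r$, $a=1$, $m=r$, and $n=\lceil C_1r^22^r/(V(r,b-1)-1)\rceil$. Then $r^3\leq n=o(2^r)$ for large $r$, and the lemma yields codes with $d>1$ and $\T_{1,b}(\C)>m$, although $NV(m,b-1)=O(m^22^m)$. So the factor $c_\varepsilon m$ in Theorem \ref{th:all} cannot be replaced by a large constant times $m^2$.

\section{Concluding remarks}\label{conclusion}
We have lowered the bound of \cite{TF} for arbitrary codes, shown that for fixed $b$ this can be done while preserving sparsity, and found the typical value of the collective trapping redundancy, up to an additive constant, for fixed $a$ and $b$ and $s\to\infty$.

The formulas in Corollary \ref{cor:fixed} and Theorem \ref{th:random} differ by at most $\log r$. For $b\in\{3,4\}$, this difference is real. Let $a=1$ and $0\leq j\leq\log r$, and let the columns of $H_0$ be all nonzero vectors of an $(r-j)$-dimensional subspace together with $j$ vectors that complete the rank. Then $s=j+o(1)$. If $GH_0$ is $(1,3)$-free and has $m$ rows, then $G$ maps the subspace onto a code of minimum distance at least $3$. The Hamming bound gives $m\geq r-j+\log r$, which matches Corollary \ref{cor:fixed}. For $b\geq5$, we do not know whether the formula for typical codes is an upper bound for all codes. Our lower bounds also concern only codes of rate tending to $1$, and it would be interesting to have matching ones at a fixed rate.

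On the constructive side, the proof of Theorem \ref{th:sparse} gives $K_b=2^{O(b^3)}$ for large $m$, whereas the obvious lower bound is linear in $b$. Finding the right order of $K_b$, and an efficient deterministic construction when $a$ grows with $n$, are natural next problems.

\end{document}
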